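# Three Actions Suffice: Limits of Control Envelope Synthesis in Planar Corridors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows how far control envelope synthesis in the style of CESAR can be improved on a very simple class of problems. A point robot chooses among finitely many constant velocities in an open polygonal corridor, bounded except for straight exits, and an adversary decides when its controller runs. With two actions, the optimal envelope always has a computable description in linear arithmetic. With three fixed actions, corridors simulate systems of equations over sets of reals: the optimal envelope encodes the least solution, and the limit of CESAR's fallback unrolling encodes the greatest. Hence controllability is undecidable in one fixed corridor, neither unrolling depth nor envelope size has a computable bound, and no sound effective calculus is complete for the dual game. In some corridors, every semialgebraic envelope covers only an arbitrarily small fraction of the controllable area outside the exits.

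**Keywords:** Hybrid systems · Control envelopes · Undecidability · Set equations

## 1 Introduction

A control envelope says which actions a controller may take in which states. To serve as a runtime monitor, it must be explicit. CESAR, due to Kabra, Laurent, Mitsch and Platzer [8], characterizes the most permissive envelope by a hybrid game. It approximates that game from below by unrolling fallback strategies, and from above by a dual game. The example that motivates unrolling is a robot that moves left or down in a planar corridor. There, one unrolling gives the optimum.

In general, CESAR does not promise an optimal result. One might attribute the gap to hard differential equations, to high dimension, or to the restricted form of its fallbacks. We show that the gap remains for every synthesis method once the corridor robot has a third action, which moves it diagonally. The cause is latency. Without latency, reaching a target in an open polyhedral corridor is decidable in every dimension [10].

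**Contributions.** For open polygonal corridors that are bounded except for their exits, this paper gives:

- an exact simulation of set equations by corridors with three fixed actions, which identifies both the optimal invariant and the limit of unrolling on a designated rectangle (Theorem 1).
- three-action corridors with a rectangle of controllable states that every explicit solution misses entirely (Theorem 2).
- lower bounds for monitoring, unrolling, envelope size and the dual game (Section 4).
- an algorithm for the optimal envelope with two actions, so that three actions is the exact threshold (Theorem 3).

## 2 Background: Control Envelopes

We recall the notions of [8, Sections 3.3–3.6] for constant velocities. The robot has a position $p\in\mathbb R^2$ and must stay in a safe set $S$. In each round, Demon (the controller) picks a velocity $v$ from a finite set. Angel (the environment) picks $t\in[0,T]$, and the robot moves to $p+tv$. These actions are permanent in the sense of [8].

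A *window* of a set $J$ in direction $v$ is a line segment $q+[0,T]v\subseteq J$. It *starts* at $q$. A point $p$ *sees* this window if $q=p+\theta v$ for some $\theta\ge0$ with $p+[0,\theta+T]v\subseteq S$. Let $\mathrm{step}_v(J)$ be the set of points that see a window of $J$ in direction $v$, and let $\mathrm{step}(J)=\bigcup_v\mathrm{step}_v(J)$.

A *controllable invariant* is a set $J\subseteq S$ each of whose points starts a window of $J$. The largest one is $I^{\mathrm{opt}}$, and its points are called *controllable*. The optimal envelope allows $v$ at $p$ when $p+[0,T]v\subseteq I^{\mathrm{opt}}$. Fallback unrolling computes the controllable invariants
$$I^0=\{p:\ p+[0,\infty)v\subseteq S\text{ for some }v\},\qquad I^{n+1}=I^n\cup\mathrm{step}(I^n).$$
We call $I^0$ the *exits*. The limit $I^\omega$ is the least $J$ with $I^0\cup\mathrm{step}(J)\subseteq J$. The dual game proves that regions are disjoint from $I^{\mathrm{opt}}$.

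A set is *explicit* if it is semialgebraic. Every explicit solution in the sense of [8] yields an explicit controllable invariant, by projecting its invariant onto positions.

**Latency by Example.** Suppose the robot runs along a line toward a dead end. On one stretch of the line it can turn into side passages and survive. The stretch takes longer than $T$ to cross, so Angel must wake Demon there, and Demon wins. Now suppose that one point of the stretch offers no winning turn, and that both remaining parts are shorter than $T$. Angel wakes Demon before the stretch, at that point, and after the stretch. One losing point has made the whole approach losing.

**Overview of the Construction.** Three families of parallel lines can be numbered so that three lines meet exactly when their numbers sum to zero. A line is therefore losing in the example when it passes through the intersection of two losing side lines. This computes a Minkowski sum of two sets of numbers. A slanted wall adds a comparison between the summands, which is enough to generate geometric sequences and then counters.

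## 3 Approach

All lemmas, theorems and corollaries are proved in Appendix A.

### 3.1 Problem Definition

**Definition 1.** A *corridor problem* consists of finitely many rational velocities, a rational $T>0$, and an open set $S\subseteq\mathbb R^2$ given by a Boolean combination of rational linear inequalities. It is *triangular* if $S\setminus I^0$ is bounded, $T=1$, and the velocities are
$$v_0=(-1,0),\qquad v_1=(0,-1),\qquad v_2=(1,1).$$

Demon can also win with windows that lack an endpoint. Let $p\in\mathrm{step}^*(J)$ if there are a velocity $v$ and a half-open interval $\Theta\subseteq(0,\infty)$ of length $T$ such that $p+\Theta v\subseteq J$ and $p+[0,t]v\subseteq S$ for all $t\in\Theta$. Clearly $\mathrm{step}(J)\subseteq\mathrm{step}^*(J)$.

**Lemma 1.** *If $J\subseteq I^{\mathrm{opt}}\cup\mathrm{step}^*(J)$, then $J\cup\mathrm{step}^*(J)\subseteq I^{\mathrm{opt}}$.*

### 3.2 Set Equations

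**Definition 2.** A *system* is a finite list of equations $X_k=f_k(X_1,\dots,X_m)$ over subsets of $D=[-1,1]$. Terms are built from unknowns, $\emptyset$, and closed rational intervals in $D$ (possibly points). The operations are $\cup$, $\cap$, $-A=\{-a:a\in A\}$, the Minkowski sum $A+B$, and the *guarded sums*
$$A+_\rho B=\{a+b:\ a\in A,\ b\in B,\ a+\rho b\ge0\},\qquad\rho\in(0,1)\cap\mathbb Q.$$
Sums are intersected with $D$. A *pre-solution* is a tuple $Y$ with $f_k(Y)\subseteq Y_k$ for all $k$.

All operations are monotone. So there are a least solution $X^\mu$ and a greatest solution $X^\nu$, and every pre-solution contains $X^\mu$.

**Theorem 1 (Simulation).** *Given a system, an unknown $Z$ and a rational $\eta>0$, one can compute a triangular problem, an open rational rectangle $H\subseteq S$ (the hall), and a rational affine surjection $h:H\to(-1,1)$ such that the following hold for all $p\in H$.*

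1. *$p\in I^{\mathrm{opt}}$ iff $h(p)\notin Z^\mu$.*
2. *$p\in I^\omega$ iff $p\in\bigcup_nI^n$ iff $h(p)\notin Z^\nu$. If $Z^\nu=\emptyset$, then $H\subseteq I^n$ for some $n$.*
3. *If an explicit controllable invariant contains $p$, then some explicit pre-solution $Y$ has $h(p)\notin Y_Z$.*

*Moreover, the area of $S\setminus(I^0\cup H)$ is less than $\eta$ times the area of $H$.*

The next two subsections give the construction.

### 3.3 Networks

Use the coordinates $c_0=y$, $c_1=-x$, $c_2=x-y$, with indices modulo 3. They sum to zero. Moving along $v_i$ fixes $c_i$, increases $c_{i+1}$ at rate 1, and decreases $c_{i+2}$ at rate 1. We write $\mathrm{step}_i$ for $\mathrm{step}_{v_i}$.

A *wire* of direction $i$ is given by its *axis*, a line $c_i=\gamma$ with $\gamma\in100\mathbb Z$. Relative to the wire, a point has *offset* $c_i-\gamma$ and *position* $c_{i+1}$. Among finitely many wires, a point on at least two axes is a *crossing*, and a point on three is a *junction*. Fix $N\in100\mathbb Z$ larger than the absolute value of every coordinate of a crossing. Each wire is cut into *segments*. A segment begins at position $-N$ or at a junction, and ends at the next junction if there is one.

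**Definition 3.** A *network* consists of finitely many wires and an interval $\Omega=[-\varepsilon,\varepsilon]$. Some junctions are *guarded*. A guarded junction has a parameter $\rho$ and a designated *output* wire, and its other two wires are called *wide*. We require:

- A guarded junction is the last junction on its output and the first on both of its wide wires.
- No output is wide, and each unguarded junction has at most one wide wire.

At a guarded junction, we discard the segment leaving along the output and the two segments arriving along the wide wires. Every other segment $e$ has a label $O_e\subseteq\Omega$, which is empty or a closed rational interval. It also has an unknown $X_e\subseteq\Omega$ with the equation
$$X_e=F_e(X)=\begin{cases}O_e&\text{if $e$ has no end,}\\ O_e\cup\big(X_{e_0}\cap-(X_{e_1}+X_{e_2})\big)&\text{if $e$ ends at an unguarded junction,}\\ O_e\cup-(X_{e_1}+_\rho X_{e_2})&\text{if $e$ ends at a guarded junction.}\end{cases}$$
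Here $e$ has direction $i$, the segment $e_k$ leaves the junction in direction $i+k$, and sums are intersected with $\Omega$.

**Lemma 2 (Layout).** *Given a system, an unknown $Z$ and a rational $\varepsilon>0$, one can compute a network whose guard parameters are those of the system, and the first segment $e_Z$ of a wire of direction 0, with the following properties after multiplying all sets by $10/\varepsilon$. The least and greatest solutions of the network have values $Z^\mu$ and $Z^\nu$ at $e_Z$. Every explicit pre-solution $X$ of the network yields an explicit pre-solution $Y$ of the system with $Y_Z\subseteq X_{e_Z}$.*

### 3.4 Building the Corridor

We build the corridor for $T=15/4$ and shrink it by the factor $4/15$ afterwards. Put $\lambda=\rho/(1-\rho)$ for each guard parameter. Choose $\varepsilon\le0.01$ with $(1+\lambda)\varepsilon\le0.01$ for all of them. Relative to a junction and a direction $i$, write $(s,a,b)$ for the coordinates $(c_i,c_{i+1},c_{i+2})$. Since $s+a+b=0$, the guard $a+\rho b\ge0$ is equivalent to $a\ge\lambda s$.

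*Strip $k$* of a wire is the set of points with offset in $(k-0.1,\,k+1.1)$. Every wire gets strips $-2$ and $0$. At a guarded junction whose output has direction $i$, the wide wire of direction $i+1$ also gets strip $2$. The wide wire of direction $i+2$ gets the part of strip $-4$ where $a<T+\lambda s$.

The *passage* of a wire is the union of its strips, minus the following points with offset in $\Omega$:

- those at positions at most $-N-1$.
- for each segment $e$, those with offset in $O_e$ and position between 50 and 51 past the beginning of $e$. This is the *obstacle* of $e$.
- if the wire is an output, those with $a\ge T+\lambda s$. The boundary $a=T+\lambda s$ is its *wall*.

On the wire of $e_Z$, let $H$ consist of the points with offset in $(-\varepsilon/10,\varepsilon/10)$ and position in $(-N-L,-N)$, for a length $L>0$. Let $h$ be $10/\varepsilon$ times the offset. The safe set $S$ is the union of all passages and $H$. It is open.

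A point of a passage with offset outside $\Omega$ lies in $I^0$, since the robot can follow the wire forever. This includes the partial strip, because $v_{i+2}$ decreases $a-\lambda s$. A point of a passage at position beyond $N+51$ also lies in $I^0$. Hence $S\setminus I^0$ lies in the union of $H$ and a bounded set that does not depend on $L$.

For $s\in\Omega$, the *mouth* $M(e,s)$ consists of the points with offset $s$ and position between $-0.1$ and $10$ relative to the beginning of $e$. Hall points with offset $s$ also count as points of $M(e_Z,s)$. Intuitively, $X_e$ is the set of offsets whose mouths are losing. Define
$$W(X)=I^0\cup\bigcup_e\bigcup_{s\in\Omega\setminus X_e}M(e,s).$$

**Lemma 3 (Demon's Moves).** *$W(F(X))\subseteq I^0\cup\mathrm{step}^*(W(X))$. If all $X_e$ are compact, then $\mathrm{step}^*$ can be replaced by $\mathrm{step}$.*

Angel needs places to wake Demon where turning does not help. A point with offset in $\Omega$ is *forced* on its wire if it starts no window of $S$ in either of the other two directions.

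**Lemma 4 (Chains).** *Let $e$ have direction $i$, and let $s\in F_e(X)$ and $p\in M(e,s)$. The ray from $p$ along $v_i$ contains, in this order, points $p_1,\dots,p_r$ such that consecutive members of $p,p_1,\dots,p_r$ are at most time $T$ apart. The ray is safe before $p_r$, the points $p_1,\dots,p_{r-1}$ are forced, and $p_1=p$ if $p\in H$. The last point satisfies one of the following:*

1. *$p_r\notin S$.*
2. *$p_r\in M(e_1,a)\cap M(e_2,b)$ for some $a\in X_{e_1}$ and $b\in X_{e_2}$. In addition, either $p_r\in M(e_0,s)$ with $s\in X_{e_0}$, or $p_r+[0,T]v_i\not\subseteq S$.*

For a set $J$, let $X^J_e$ be the set of $s\in\Omega$ for which $M(e,s)$ is disjoint from $\mathrm{step}_i(J)$, where $i$ is the direction of $e$.

**Lemma 5 (Angel's Moves).** *If $J$ is a controllable invariant, then $X^J$ is a pre-solution of the network. If $X$ is a solution of the network, then no hall point with offset in $X_{e_Z}$ lies in $I^\omega$.*

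### 3.5 Counting with Sets

Guarded sums generate geometric sequences.

**Lemma 6.** *Let $r\in(0,1]$ be rational and $K\ge2$ an integer. Put $\rho=1-(K+1)/K^2$ and $\sigma=K/(K+1)$. The system*
$$Q=[-1,0]+_\rho P,\qquad P=\{r\}\cup\{r/K\}\cup\big([0,r]\cap-(P+_\sigma(-Q))\big)$$
*has a unique solution, in which $P$ is $G(r,K)=\{0\}\cup\{rK^{-n}:n\in\mathbb N\}$.*

A *machine* has three counters, finitely many control states, and halting states $\mathrm{acc}$ and $\mathrm{rej}$. Each instruction increments a counter, or tests a counter for zero and decrements it if it is not zero. Encode counter values by
$$\langle n\rangle=\sum_{j=1}^310^{-4n_j-j}.$$
We also allow $n_j=\infty$, which contributes $0$, is not zero in tests, and is unchanged by increments and decrements.

**Lemma 7.** *From a machine one can compute a system with an unknown $X_q$ for each control state $q$, such that for all $n\in\mathbb N^3$:*

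1. *$\langle n\rangle\in X_q^\mu$ iff the run from $(q,n)$ rejects.*
2. *$\langle n\rangle\notin X_q^\nu$ iff that run accepts.*
3. *If that run is infinite and repeats no configuration, then $\langle n\rangle\in Y_q$ for every explicit pre-solution $Y$.*

*A variant of the system satisfies claim 1 for all $n\in(\mathbb N\cup\{\infty\})^3$.*

The three outcomes of a run now give three different kinds of synthesis problem.

**Theorem 2 (Three Outcomes).** *From a machine, an initial configuration with finite counters and a rational $\eta>0$, one can compute a triangular problem and a hall $H$ that satisfy the area bound of Theorem 1 and the following.*

1. *If the run accepts, then $H\subseteq I^n$ for some $n$.*
2. *If the run rejects, then $H\cap I^{\mathrm{opt}}=\emptyset$.*
3. *If the run is infinite and repeats no configuration, then $H\subseteq I^{\mathrm{opt}}$, but $H$ is disjoint from $I^\omega$ and from every explicit controllable invariant.*

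### 3.6 Two Actions

With two independent velocities, the last window along a line must be covered by the other action alone. This leaves only finitely many real numbers to determine.

**Theorem 3.** *Consider a corridor problem with two velocities in which $S\setminus I^m$ is bounded for some $m$. Then $I^{\mathrm{opt}}$ and the optimal guards are defined by quantifier-free formulas of linear arithmetic, which can be computed from the problem.*

The hypothesis holds with $m=1$ for the corridor of [8], for fixed rational parameters with $VT<2R$. The algorithm is different from unrolling, and we make no claim about its efficiency.

## 4 Benchmarks and Consequences

Particular machines give benchmarks that limit each component of CESAR. Table 1 compares them with the two-action case.

**Table 1.** Corridor problems with $S\setminus I^0$ bounded.

| | Two actions | Three actions |
|---|---|---|
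| Explicit optimal envelope | always exists | may not exist |
| Share of the area of $I^{\mathrm{opt}}\setminus I^0$ that explicit solutions can cover | all | can be arbitrarily small |
| Controllability of a rational point | decidable | $\Pi^0_1$-complete |
| Uncontrollability of a rational rectangle | decidable | $\Pi^0_2$-hard |

The first benchmark uses a machine that only increments.

**Corollary 1 (Approximation).** *For every $\eta>0$ there is a triangular problem in which $I^{\mathrm{opt}}\setminus I^0$ has finite positive area, and every explicit controllable invariant covers less than a fraction $\eta$ of it.*

One could give up formulas and allow any terminating program as a monitor. That does not even recover the states found by unrolling.

**Corollary 2 (Monitoring).** *There is one triangular problem for which $I^{\mathrm{opt}}\cap\mathbb Q^2$ is $\Pi^0_1$-complete, and no decidable $R\subseteq\mathbb Q^2$ satisfies $\mathbb Q^2\cap\bigcup_nI^n\subseteq R\subseteq I^{\mathrm{opt}}$.*

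**Corollary 3 (Depth and Size).** *Given a triangular problem and a rational point $p$, it is undecidable whether some explicit controllable invariant contains $p$. No computable function of this input bounds the length of the shortest formula for such an invariant when one exists. No computable function bounds the least $n$ with $p\in I^n$ when one exists.*

CESAR's optimality test proves that candidate regions are uncontrollable. No collection of heuristics for this task can be complete.

**Corollary 4 (Dual Game).** *Given a triangular problem and an open rational rectangle $U$, deciding $U\cap I^{\mathrm{opt}}=\emptyset$ is $\Pi^0_2$-hard. Hence no sound calculus with a recursively enumerable set of theorems proves all true statements of this form.*

## 5 Related Work

*Control envelope synthesis* was extended from hybrid systems [8] to hybrid games in [9], which characterizes maximal envelopes implicitly in differential game logic. Our corridors are instances of the original template of [8], so the lower bounds apply to any framework that includes it.

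*Constant-rate systems* without latency can be scheduled in polynomial time in open convex safe sets [1]. Krishna et al. [10] prove reach-avoid decidable for closed polyhedral obstacles. They prove it undecidable for general polyhedral obstacles, with dimension and modes that grow with the simulated machine. For deterministic piecewise-constant derivatives, reachability is decidable in the plane and undecidable in dimension three [2]. Control with an unknown sampling rate is undecidable for timed automata [3].

*Minkowski games* are the closest model. Corridor problems are one-sided safety Minkowski games whose moves are the segments $[0,T]v$. Le Roux, Pauly and Raskin [11] prove such games undecidable when the dimension and the polytopic moves are part of the input. Here the dimension is two, the three moves are fixed, and the whole program lies in the nonconvex safe set.

*Set equations* over the integers with union, intersection and addition were shown by Jeż and Okhotin [7] to represent exactly the recursively enumerable sets by their least solutions. Lemma 7 borrows their technique of editing digits by addition and filtering by intersection, which goes back to [6]. Adding numbers with three concurrent lines is the classical principle of hexagonal nomograms. Our contribution is to realize these operations through latency, together with the guarded sum.

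*Existence of invariants* is undecidable for semilinear [5] and polyhedral [13] invariants of discrete programs. Corollary 3 is an analogue for semialgebraic controllable invariants in the plane.

## 6 Conclusion

For open polygonal corridors that are bounded outside their exits, optimal envelope synthesis is solvable with two actions and unsolvable with three. With three actions, explicit envelopes can also fail to approximate the optimum. The proof uses only that definable subsets of the line are finite unions of intervals, so this failure persists in every o-minimal expansion of the real field. The constructions rely on open safe sets and exact geometry. We have not settled the cases of closed corridors or of corridors that are robust under perturbation.

## A Proofs

### A.1 Background

We use effective quantifier elimination for linear real arithmetic [4] and for real closed fields [14]. In particular, each $I^n$ is computable, and it is decidable whether a formula defines a controllable invariant. We also use that machines can simulate any partial computable function [12]. With three counters, the input $n$ may be given as $(n,0,0)$, because the machine can first empty that counter while computing $2^n$.

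### A.2 The Simulation

**Proof of Lemma 1.** The set $K=I^{\mathrm{opt}}\cup\mathrm{step}^*(J)$ contains $J$ and lies in $S$. Let $p\in\mathrm{step}^*(J)$ with witnesses $v$ and $\Theta$, and let $t\in[0,T]$. Then $t$ lies in $\Theta$ or before it. In the first case $p+tv\in J$. In the second, $\Theta-t$ witnesses $p+tv\in\mathrm{step}^*(J)$. So $p$ starts a window of $K$, and $K$ is a controllable invariant. ∎

**Proof of Lemma 2.** We work with $\Omega=[-10,10]$ and multiply all labels by $\varepsilon/10$ at the end. The operations commute with this scaling.

We use one fact repeatedly. Suppose some auxiliary unknowns depend on each other acyclically, and we eliminate them by substitution. Then the solutions of the two systems correspond in an order-preserving way. By monotonicity, pre-solutions of the larger system restrict to pre-solutions of the smaller one.

*Normal form.* Intersect each sum and each right-hand side with $D$. Replace each union using
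$$A\cup B=D\cap\big((\{4\}\cup A)+(\{4\}\cup B)+\{-4\}\big)\qquad(A,B\subseteq D).$$
The solutions over $\Omega$ are now exactly the original ones. Pre-solutions over $\Omega$ give original pre-solutions when intersected with $D$. Add an unknown $Z'=Z$ that occurs in no right-hand side. Note that $-Y=-(Y+\{0\})$. By naming subterms, we can therefore give each equation one of the forms
$$X=O,\qquad X=O\cup-(Y+Y'),\qquad X=-(Y+_\rho Y'),\qquad X=-(Y+Y')\cap-(Y''+Y'''),$$
where $O$ is empty or an interval.

*Wires for unknowns.* Give each unknown $X$ a wire $w_X$ of direction 0. Place one *defining* junction on it for each sum in its equation, guarded with output $w_X$ if the sum is guarded. The *main* segment of $w_X$ is the one ending at the first defining junction, or the last segment if there is none. Label it $O$ if the equation has such a constant. For the second and fourth forms, label the last segment $\Omega$. Labels not mentioned are empty.

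*Connectors.* From each defining junction, run two polygonal paths, one for each operand. Their four legs have directions $1,2,0,1$ for the first operand and $2,1,0,1$ for the second. The path for an operand $Y$ ends on $w_Y$ before all defining junctions, at a point called a *tap*. Such paths exist with positive leg lengths, since every vector is a positive combination of $v_0,v_1,v_2$. Extend each leg to a wire, and label its last segment $\Omega$. Through each corner and each tap, add a wire in the third direction, and label its last segment $\{0\}$.

Suppose the segment of $w_Y$ leaving a tap has value $A$. Then the segment of $w_Y$ arriving there has value $A\cap-(\Omega+\{0\})=A$. So taps do not disturb $w_Y$. The arriving leg has value $\Omega\cap-(A+\{0\})=-A$. Each of the three corners negates the value again, so the first leg carries the value of the main segment of $w_Y$. Thus the main segments satisfy the normal-form equations, and all other segments can be eliminated acyclically. Take $e_Z$ to be the main segment of $w_{Z'}$. This wire has no taps, so $e_Z$ is its first segment.

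*General position.* We must avoid coinciding axes and unintended junctions. Choose the defining junctions one at a time, and then the first three leg lengths of each connector one at a time. The fourth length is determined by the tap. Each choice ranges over an open interval.

A defining junction, or one of the first two lengths, introduces two new axes that meet only at the intended junction. The third length introduces the last leg and two distinct parallel axes, which meet that leg at the intended junctions. In every case, each new axis translates at a nonzero rate with the chosen parameter. So all but finitely many values keep it distinct from the old axes and away from the old crossings. Choose rational values, and finally scale the drawing so that all axes lie at multiples of 100.

The wide wires are first legs. Their only other junction is a corner, where the other two wires are not wide. So Definition 3 is satisfied. ∎

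*Remark.* Obstacles of zero thickness can be avoided. Use $\{r\}\cup Y=([r-1,r]\cup Y)\cap([r,r+1]\cup Y)$ in the normal form. Replace each remaining label $\{0\}$ by one more junction, in general position, whose three leaving segments are labelled $[0,1]$. This works because $[0,1]\cap-([0,1]+[0,1])=\{0\}$.

**Proof of Lemma 3.** Let $s\in\Omega\setminus F_e(X)$ and $p\in M(e,s)$. Since $s\notin O_e$, the obstacle of $e$ does not block $p$. If $e$ has no end, then $p\in I^0$.

Otherwise, use the coordinates $(s,a,b)$ at the junction that ends $e$. Let $u$ and $u'$ be its wires of directions $i+1$ and $i+2$. Consider the points of the ray from $p$ with $-2\le a\le2$, or with $-2\le a<T+\lambda s$ if the junction is guarded. The ray is safe up to and including these points. We claim that each of them lies in $W(X)$, unless $a\in X_{e_1}$ and $b\in X_{e_2}$.

- Let $|a|>0.05$. Then $a,b\notin\Omega$. If $a$ lies in $[-2,-1]$, $[0,1]$ or $[2,3]$, the point is in strip $-2$, $0$ or $2$ of $u$. If $a$ lies in $[-1,0]$, $[1,2]$ or $[3,T+\lambda s)$, it is in strip $0$, $-2$ or the partial strip $-4$ of $u'$. In all cases it lies in $I^0$.
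- Let $|a|\le0.05$. Then the point is in strip $0$ of both wires. If $a\notin X_{e_1}$, then either $a\notin\Omega$ and the point is in $I^0$, or it is in $M(e_1,a)\subseteq W(X)$. The case $b\notin X_{e_2}$ is the same.

Suppose the junction is unguarded. If $s\notin X_{e_0}$, then $M(e_0,s)$ contains a window of $W(X)$ that $p$ sees. Otherwise $s\notin-(X_{e_1}+X_{e_2})$, so there are no exceptional points. The stretch $-2\le a\le2$ then contains such a window.

Suppose the junction is guarded. Then every exceptional point has $a<\lambda s$. So the stretch $\lambda s\le a<\lambda s+T$ lies in $W(X)$, and $p\in\mathrm{step}^*(W(X))$. If $X$ is compact, so is the set of exceptional points. We can then shift the stretch slightly backward and close it, which gives a window. ∎

**Proof of Lemma 4.** In this proof, count partial strips as full strips.

*A gap in every direction.* Suppose $c_j(q)$ is within $0.01$ of $m+\frac12$ for an integer $m$, and $q$ lies in no strip of direction $j$. We show that $q$ starts no window of $S$ in direction $j$. The set $q+[0,T]v_j$ meets no strip of direction $j$. As $T>2$, it contains a point with $c_{j+1}\equiv\frac74\pmod2$, and one with $c_{j+1}\equiv\frac54\pmod2$. Take the first if $m$ is even and the second if $m$ is odd. At that point, $c_{j+2}=-c_j-c_{j+1}$ is within $0.01$ of the same residue. But every strip has its coordinate in $(-0.1,1.1)$ modulo 2, and $S$ lies in the union of the strips. So the point is unsafe.

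*Forced midpoints.* Call a point of the ray a *midpoint* if its position is a half-integer. Call it *blocked* if it lies in a strip of another wire. By the previous paragraph, unblocked midpoints are forced.

Measure positions from a crossing, and give the midpoint $k+\frac12$ the number $k$. Strip $k$ of a wire of direction $i+1$ blocks number $k$. Strip $k$ of a wire of direction $i+2$ blocks number $-k-1$. Hence:

- At a crossing that is not a junction, no two adjacent midpoints are blocked.
- At an unguarded junction, or at a guarded junction where $e$ begins, at most one of the other two wires is wide. The blocked numbers are $-2,-1,0,1$ and at most one of $-4,-3,2,3$.
- At a guarded junction where $e$ ends, the only negative blocked numbers are $-2$ and $-1$.

Distinct crossings on a wire are at least 100 apart. So $e$ has an unblocked midpoint within $3.5$ of its beginning and within $3.5$ of its end, if it has one. Between these, unblocked midpoints are at most 2 apart.

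Hall points are forced too. A move in another direction passes offset $-0.5$ or $1.5$, far from all other wires.

*The last point.* If $s\in O_e$, let $p_r$ be the first point of the obstacle. It lies in no strip of another wire, so it is unsafe.

Otherwise, $s\in F_e(X)$ provides $a\in X_{e_1}$ and $b\in X_{e_2}$ with $s+a+b=0$. Let $p_r=(s,a,b)$ at the junction ending $e$. All three coordinates lie in $\Omega$, so $p_r\in M(e_1,a)\cap M(e_2,b)$. If the junction is unguarded, then also $p_r\in M(e_0,s)$ and $s\in X_{e_0}$.

If it is guarded, we may choose $a\ge\lambda s$. The wall is then at most time $T$ ahead of $p_r$. The wall point is unsafe: its coordinate $a\in[3.74,3.76]$ lies in no strip of the wire of direction $i+1$, and the partial strip of the other wide wire excludes it.

Finally, let $p_1,\dots,p_{r-1}$ be the unblocked midpoints between $p$ and $p_r$, preceded by $p$ if $p\in H$. All gaps are at most $3.6<T$. ∎

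**Proof of Lemma 5.** For a chain as in Lemma 4, note the following.

(∗) Every window in direction $i$ that $p$ sees either contains some $p_k$ or is seen by $p_r$.

Let $J$ be a controllable invariant, $s\in F_e(X^J)$ and $p\in M(e,s)$. Take a chain for $X=X^J$. By Lemma 4 and the definition of $X^J$, the point $p_r$ sees no window of $J$ in any direction. Hence $p_r\notin J$. For $k<r$, the point $p_k$ is forced, and $p_k+[0,T]v_i$ contains $p_{k+1}$. By descending induction, no $p_k$ lies in $J$. By (∗), $p\notin\mathrm{step}_i(J)$. So $s\in X^J_e$, and $X^J$ is a pre-solution.

Now let $X=F(X)$. Choose a chain for every $e$, $s\in X_e$ and $p\in M(e,s)$. Let $J$ be the complement of the set of all chain points. Call a direction *hopeless* at a point if the ray in that direction leaves $S$ and the point sees no window of $J$ in that direction.

We claim that the direction $i$ of $e$ is hopeless at every such $p$. Use induction on the number of junctions ahead on the wire. Direction $i$ is hopeless at $p_r$, either directly from Lemma 4 or by the induction hypothesis for $e_0$. By (∗), it is hopeless at $p$.

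Direction $i$ is then hopeless at each $p_k$, because $p$ sees whatever $p_k$ sees in that direction. The other two directions are hopeless at forced points and at unsafe points. At the remaining points $p_r$, they are hopeless by the claim for $e_1$ and $e_2$. So no chain point lies in $I^0\cup\mathrm{step}(J)$, which gives $I^\omega\subseteq J$. Hall points with offset in $X_{e_Z}$ are chain points. ∎

**Proof of Theorem 1.** Take the network of Lemma 2 and the corridor of Section 3.4. Choosing $L$ large gives the area bound. Let $p\in H$ have offset $s$, and let $X^\mu$ and $X^\nu$ denote the extreme solutions of the network.

Lemmas 3 and 1 give $W(X^\mu)\subseteq I^{\mathrm{opt}}$. So $h(p)\notin Z^\mu$ implies $p\in I^{\mathrm{opt}}$.

Conversely, let $p$ lie in a controllable invariant $J$. Since $p$ is forced, $p\in\mathrm{step}_0(J)$, so $s\notin X^J_{e_Z}$. By Lemma 5, $X^J$ is a pre-solution, so it contains $X^\mu$. This proves claim 1. If $J$ is explicit, then so is $X^J$ by quantifier elimination, and Lemma 2 gives claim 3.

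For claim 2, let $X^{(0)}$ have all components $\Omega$, and put $X^{(n+1)}=F(X^{(n)})$. These tuples are compact and decreasing. Each operation commutes with decreasing intersections of compact sets; for sums, pass to convergent subsequences of the summands. So $\bigcap_nX^{(n)}=X^\nu$.

Since $W(X^{(0)})=I^0$, Lemma 3 gives $W(X^{(n)})\subseteq I^n$ by induction. Thus $h(p)\notin Z^\nu$ implies $p\in\bigcup_nI^n\subseteq I^\omega$. If $h(p)\in Z^\nu$, then $p\notin I^\omega$ by Lemma 5. If $Z^\nu=\emptyset$, compactness makes some $X^{(n)}_{e_Z}$ empty, and then $H\subseteq I^n$. ∎

### A.3 Machines

**Proof of Lemma 6.** Let $\kappa=(K+1)/K^2<1$. Every solution has $P\subseteq[0,r]$, so the equations say
$$Q=\bigcup_{p\in P}[\kappa p,p],\qquad P=\{r,r/K\}\cup\{q-p:\ p\in P,\ q\in Q,\ 0\le q-p\le p/K\}.$$
Taking $q=p=r$ gives $0\in P$. If $p$ and $Kp$ lie in $P$, then $q=\kappa Kp$ lies in $Q$, and $q-p=p/K$ lies in $P$. Hence $G(r,K)\subseteq P$.

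Conversely, we show by induction on $n$ that every element of $P$ above $rK^{-n}$ lies in $G(r,K)$. This is vacuous for $n=0$. Let $x=q-p>rK^{-n-1}$ as in the equation for $P$. Then $p\ge Kx>rK^{-n}$, so $p\in G(r,K)$. Also $q\in[\kappa p',p']$ for some $p'\in P$ with $p'\ge q>p$. So $p'\in G(r,K)$, and $p'\ge Kp$. Therefore $x\ge\kappa Kp-p=p/K$, which forces $x=p/K\in G(r,K)$.

A solution exists by monotonicity, and $P$ determines $Q$. ∎

**Proof of Lemma 7.** By Lemma 6 we may use the sets $G(r,K)$ as constants. In a pre-solution they can only be larger, which by monotonicity preserves the inclusions used below.

Let $P_j=G(10^{-j},10^4)$ for $j=1,\dots,4$. The set of all codes is $P_1+P_2+P_3$. Replacing $P_j$ by $\{10^{-j}\}$ gives the set $V_j$ of codes with $n_j=0$. Replacing it by $G(10^{-4\pi-j},10^8)$, for $\pi\in\{0,1\}$, gives the set $V_{j,\pi}$ of codes whose $n_j$ is infinite or has parity $\pi$. Put
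$$\Delta_j=G(10^{-j}-10^{-j-4},10^4),\qquad\mathrm{pre}_j^\pm(X)=\bigcup_{\pi=0,1}V_{j,\pi}\cap\big((X\cap V_{j,1-\pi})+(\pm\Delta_j)\big).$$

Suppose $\langle n\rangle-\langle n'\rangle=10^{-m}-10^{-m-4}$ with $m=4k+j$. Then $\langle n\rangle+10^{-m-4}=\langle n'\rangle+10^{-m}$. Each side is a sum of at most four powers of ten, so there are no carries and the multisets of exponents agree. Comparing residues modulo 4 gives $n_j=k$, $n'_j=k+1$, and equality of the other counters. If instead $\langle n\rangle=\langle n'\rangle$, the parity filters force $n_j=\infty$.

Conversely, every increment of counter $j$ has one of these two forms. So $\mathrm{pre}^+_j(X)$ is the set of codes that lie in $X$ after incrementing counter $j$. Likewise, $\mathrm{pre}^-_j(X)$ is the set of codes with $n_j\ne0$ that lie in $X$ after decrementing it.

Let $B=\big((P_1+P_2)\cup(P_1+P_3)\cup(P_2+P_3)\big)+P_4$. The system consists of $X_{\mathrm{rej}}=D$, $X_{\mathrm{acc}}=\emptyset$, and:

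- $X_q=B\cup\mathrm{pre}^+_j(X_{q'})$ if $q$ increments counter $j$ and goes to $q'$.
- $X_q=B\cup(V_j\cap X_{q'})\cup\mathrm{pre}^-_j(X_{q''})$ if $q$ tests counter $j$ and goes to $q'$ on zero and to $q''$ otherwise.

No element of $B$ has nonzero digits in all three residue classes $1,2,3$ modulo 4. So $B$ contains no code of finite counters. On such codes, the equations say that a non-halting configuration is a member iff its successor is. This proves claims 1 and 2. Omitting $B$ gives the variant.

For claim 3, choose a subsequence of the run with a fixed control state $q^*$, along which each counter is constant or strictly increasing. At least one counter increases, since no configuration repeats. So the codes strictly decrease to a code $x^*$ with an infinite entry.

For all $m\in\mathbb N$ we have $x^*+10^{-4m-4}\in B\subseteq Y_{q^*}$. The set $Y_{q^*}$ is a finite union of intervals, so it contains some interval $(x^*,x^*+\delta)$ with $\delta>0$. It therefore contains a code from the subsequence. In a pre-solution, membership propagates from a configuration to its predecessor. Hence $\langle n\rangle\in Y_q$. ∎

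**Proof of Theorem 2.** Let $(q,n)$ be the initial configuration. Extend the system of Lemma 7 by
$$Z=\big((X_q\cap\{\langle n\rangle\})+\{-\langle n\rangle\}\big)+D.$$
The right-hand side is $D$ if $\langle n\rangle\in X_q$, and is empty otherwise. So acceptance gives $Z^\nu=\emptyset$, and rejection gives $Z^\mu=D$. An infinite run without repetition gives $Z^\mu=\emptyset$, $Z^\nu=D$, and $Y_Z=D$ for every explicit pre-solution $Y$. Apply Theorem 1. ∎

### A.4 Two Actions

**Proof of Theorem 3.** The guards are definable from $I^{\mathrm{opt}}$, so it suffices to treat $W=I^{\mathrm{opt}}$.

*Dependent velocities.* If one velocity is zero, then $W=S$. If both point the same way, then $W=I^0$. Suppose they are opposite, with speeds $\alpha$ and $\beta$. Consider a component of the intersection of $S$ with a line in their direction. If it is longer than $(\alpha+\beta)T$, each of its points starts a window inside it, so it lies in $W$.

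Otherwise write it as $(0,\ell)$, with speed $\alpha$ pointing right, and put $z=\ell-\alpha T\le\beta T$. Points at or left of $z$ cannot move left, and points at or right of $z$ cannot move right. Angel drives the robot to $z$ or out of the component, so the component is disjoint from $W$. All these descriptions are definable in linear arithmetic.

For independent velocities, change coordinates so that they are $(1,0)$ and $(0,1)$ and $T=1$. By search, find $m$ and an integer $N$ with $S\setminus I^m\subseteq(-N+2,N-2)^2$. Put $S'=S\cap(-N,N)^2$.

*The last window.* Let $p\in W\setminus I^{m+1}$. It starts a window of $W$, say in the horizontal direction $v$. No window seen by $p$ lies inside $I^m$, so all these windows lie in $(-N+1,N-1)^2$. Let $\theta$ be the supremum of the start times of the horizontal windows of $W$ seen by $p$. Put $\Theta=(\theta,\theta+1]$ if the supremum is attained. Otherwise $\theta>0$, and we put $\Theta=[\theta,\theta+1)$.

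Then $\sigma=p+\Theta v$ lies in $W\cap S'$, and $\Theta$ witnesses $p\in\mathrm{step}^*(\sigma)$. By the choice of $\theta$, no point of $\sigma$ starts a horizontal window of $W$. So every point of $\sigma$ starts a vertical one.

*Finitely many parameters.* Cut $S'$ into finitely many cells
$$\tau=\{(x,y):\ x\in E_\tau,\ f_\tau(x)<y<g_\tau(x)\}$$
whose vertical fibres are the components of the vertical sections of $S'$. Here $f_\tau$ and $g_\tau$ are affine, and $E_\tau$ is a point or an open interval shorter than 1. This decomposition is computable.

For each integer $k$ with $|k|\le N$, let $A_{\tau,k}$ be the set of $x\in E_\tau$ such that every $(x,y)\in\tau$ with $y<k$ lies in $W$. Let $A'_{\tau,k}$ be the union of all initial and final subintervals of $E_\tau$ that are contained in $A_{\tau,k}$. Put
$$K_1=\bigcup_{\tau,k}\{(x,y)\in\tau:\ x\in A'_{\tau,k},\ y<k\}\subseteq W.$$

We show $\sigma\subseteq K_1$. Let $\sigma$ have height $y$ and meet $\tau$, and put $k=\lfloor y\rfloor+1$. Let $E$ be the intersection of $E_\tau$ with the projection of $\sigma$. The graphs of $f_\tau$ and $g_\tau$ avoid $S'$, so $\sigma$ stays in $\tau$ over all of $E$. Since $E_\tau$ is shorter than $\sigma$, the interval $E$ is initial or final in $E_\tau$.

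For $x\in E$, the point $(x,y)$ starts a vertical window of $W$, which reaches height $y+1\ge k$. The points of $\tau$ below $(x,y)$ see this window, so they lie in $W$ by Lemma 1. Hence $E\subseteq A_{\tau,k}$, so $E\subseteq A'_{\tau,k}$, and $\sigma\cap\tau\subseteq K_1$.

Define $K_2$ in the same way with the coordinates exchanged, and put $K=K_1\cup K_2$. We have shown $W\subseteq I^{m+1}\cup\mathrm{step}^*(K)$. Lemma 1 gives the reverse inclusion.

*Elimination.* Each $A'_{\tau,k}$ is described by two endpoints and two bits that say whether they are included. So $K$ belongs to a family $K(\pi)$ defined by one computable formula of linear arithmetic with real parameters $\pi$. Put $J(\pi)=I^{m+1}\cup\mathrm{step}^*(K(\pi))$. Then
$$p\in W\iff\exists\pi\,\big(p\in J(\pi)\text{ and }J(\pi)\text{ is a controllable invariant}\big).$$
The right-hand side is a first-order formula of linear arithmetic. Eliminating its quantifiers completes the proof. ∎

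### A.5 Consequences

**Proof of Corollary 1.** Apply Theorem 2 to a machine that increments forever. Then $H\subseteq I^{\mathrm{opt}}\setminus I^0$. Outside $I^0$, every explicit controllable invariant lies in $S\setminus(I^0\cup H)$. The area bound gives the claim. The set $I^{\mathrm{opt}}$ is measurable by the next proof. ∎

**Proof of Corollary 2.** Let $J_0=S$, and let $J_{k+1}$ be the set of points that start a window of $J_k$. These sets are decreasing, semilinear and uniformly computable. Their intersection contains $I^{\mathrm{opt}}$. It is a controllable invariant, because at each of its points one of the finitely many actions works for all $k$. So it equals $I^{\mathrm{opt}}$, and membership is $\Pi^0_1$. This is the iteration of [11].

Take a machine that, from $(q,(n,0,0))$, accepts if program number $n$ outputs 0 and rejects if it outputs 1. These two sets of inputs are recursively inseparable, and the second is $\Sigma^0_1$-complete. Apply Theorem 1 to the system of Lemma 7 with $Z=X_q$. Compute rational points $p_n\in H$ with $h(p_n)=\langle(n,0,0)\rangle$. Then $p_n\in\bigcup_kI^k$ iff the machine accepts $n$, and $p_n\notin I^{\mathrm{opt}}$ iff it rejects $n$. Both claims follow. ∎

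**Proof of Corollary 3.** Take a rational point $p$ in the hall of Theorem 2. A decision procedure would separate accepting runs from rejecting ones, which is impossible. A length bound would do the same, by testing all formulas with rational coefficients up to that length. So would a depth bound $n$, by testing $p\in I^n$. ∎

**Proof of Corollary 4.** Given an index of a recursively enumerable set $A$, build a machine that, from $(q,(n,0,0))$, first empties its input counter and rejects iff $n\in A$. It does not halt for $n=\infty$. Extend the variant system of Lemma 7 by
$$Z=[-1,0]\cup\Big(\big(P_1\cap(X_q+\{-10^{-2}-10^{-3}\})\big)+[0,1]\Big).$$
Then $Z^\mu=[-1,0]\cup\bigcup_{n\in A}[10^{-4n-1},1]$. By Theorem 1, $H\cap I^{\mathrm{opt}}=\emptyset$ iff $A$ is infinite. That property of the index is $\Pi^0_2$-complete, so the true statements are not recursively enumerable. ∎
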